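# Restricted Robust Deviation for Fixed $r$: a Tight General Ratio of $2-1/r$ for Polynomially Solvable 0–1 Problems, and Exact Solution over Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $r$-restricted robust deviation criterion of Yaman, Karaşan and Pınar minimizes the maximum regret when at most $r$ objective function coefficients deteriorate. We show that for every fixed $r$ and every polynomially solvable 0–1 problem, the criterion can be approximated within $2-1/r$ in polynomial time. Unless $\mathsf P=\mathsf{NP}$, this ratio cannot be improved for any $r$, even for the knapsack problem with unary data. Over an arbitrary matroid, the problem can be solved exactly in polynomial time for every fixed $r$, whereas the assignment problem is already NP-hard for $r=2$. When $r$ is part of the input, we obtain the ratio $2$ for matroids and $2+\varepsilon$ for unary knapsack and acyclic shortest path. We also obtain $3+\varepsilon$ for shortest path with nonnegative lengths and, with randomization, for perfect matching.

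**Key words.** Minmax regret, $r$-restricted robust deviation, budgeted uncertainty, approximation threshold, matroids.

## 1 Introduction

This paper asks how much of the tractability of a combinatorial optimization problem survives under the $r$-restricted robust deviation criterion. Each profit coefficient lies in an interval, at most $r$ coefficients fall below their upper bounds, and one seeks a solution of least maximum regret. Yaman, Karaşan and Pınar [18] proposed the criterion to combine the robust deviation of Kouvelis and Yu [14] with the budgeted uncertainty of Bertsimas and Sim [5]. They solved it in $O(n^3)$ time over the uniform matroid, extending a result of Averbakh [3]. Goerigk and Hartisch [11] later gave a polynomial algorithm for selection from disjoint groups.

Each of the two parent criteria has a theorem covering all polynomially solvable 0–1 problems. The worst performance under budgeted uncertainty can be optimized exactly [5]. The unrestricted robust deviation problem is NP-hard for spanning trees and shortest paths [2, 4], but the midpoint scenario always gives a 2-approximation, as shown by Kasperski and Zieliński [12]. Their recent lower bounds for that problem are $4/3$ for assignment, under the Unique Games Conjecture, and about $1.0025$ for spanning tree [13].

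We know of no published theorem of this kind for the combined criterion, and the existing methods do not supply one. The midpoint argument extends to centrally symmetric scenario sets [9], but the restricted scenario set is not symmetric, and the midpoint solution can be arbitrarily bad. Other positive results need a bounded number of scenarios [1] or few uncertain coefficients [4]. Here all $n$ coefficients may be uncertain, and there are about $n^r$ extreme scenarios.

Our results are the following.

1. For fixed $r$, every polynomially solvable 0–1 problem has a polynomial-time $(2-1/r)$-approximation (Theorem 1). The algorithm uses the deterministic problem only as a black box.
2. For every $r\ge2$, any smaller constant ratio is NP-hard for the knapsack problem with unary data (Theorem 2). Hence $2-1/r$ is the best general guarantee unless $\mathsf P=\mathsf{NP}$.
3. When $r$ is part of the input, the ratio $3+\varepsilon$ is attainable for problems that remain tractable under a few side constraints. It improves to $2+\varepsilon$ if the regret of a given solution can be computed in polynomial time (Theorem 3).
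4. Over any matroid and for any $r$, the restricted problem reduces to at most $n^2+1$ unrestricted ones, with no loss in the approximation ratio (Theorem 4). For fixed $r$ it is solved exactly by $O(n^r)$ runs of the greedy algorithm (Theorem 5).

It is observed in [18] that the restricted spanning tree problem inherits NP-hardness from the unrestricted one. By the last result, this hardness disappears for every fixed $r$.

Section 2 fixes notation. Sections 3 and 4 prove the upper and lower bounds of $2-1/r$. Section 5 treats arbitrary $r$, Section 6 treats matroids, and Section 7 lists what remains open.

## 2 Background

Let $N=\{1,\dots,n\}$ and let $F$ be a nonempty family of subsets of $N$. We write $c(X)=\sum_{i\in X}c_i$, and $X+i$ and $X-i$ for adding and removing an item. The deterministic problem is
$$(P)\qquad \max\{c(X):X\in F\}.$$
Minimization problems are included by a change of sign. Item $i$ has an interval $[l_i,u_i]$ with integer endpoints and width $w_i=u_i-l_i\geq 0$. For $1\le r\le n$, let $S(r)$ consist of the vectors $c\in\prod_i[l_i,u_i]$ with $c_i<u_i$ for at most $r$ items.

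**Definition 1** ([18]). The *$r$-restricted robust deviation* of $X\in F$ is
$$d(X)=\max_{c\in S(r)}\ \max_{Y\in F}\ \big(c(Y)-c(X)\big).$$
Problem $r$-RRD is to minimize $d$ over $F$. The case $r=n$ is the robust deviation problem RD.

Throughout, $X^*$ is an optimal solution of $r$-RRD and $\Delta=d(X^*)\ge0$.

To see why the midpoint scenario fails, let $F$ consist of two disjoint sets. The first has $3r$ items with interval $[-1,0]$, and the second has one item with certain profit $-r$. Their deviations are $0$ and $r$, yet the midpoint scenario selects the second.

For $C\subseteq N$ define
$$\varphi(C)=\max\{u(Y):Y\in F,\ Y\subseteq C\},$$
with value $-\infty$ if there is no such $Y$. Let $X(C)$ denote a maximizer. A *call* is one computation of $\varphi(C)$ and $X(C)$. It is a single instance of $P$ in which the items outside $C$ have a prohibitively low profit. We also define
$$T(A)=\max\{w(Z):Z\subseteq A,\ |Z|\le r\},\qquad D(X,Y)=u(Y)-u(X)+T(X\setminus Y),$$
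$$h(Z)=w(Z)+\varphi(N\setminus Z),\qquad \bar h(C)=\max\{h(Z):Z\subseteq C,\ |Z|\le r\}.$$

The first equality below is essentially Proposition 3 of [18].

**Proposition 1.** For all $X\in F$,
$$d(X)=\max_{Y\in F}D(X,Y)=\bar h(X)-u(X),\tag{1}$$
$$T(X^*\setminus X)\le\Delta+u(X^*)-u(X),\tag{2}$$
$$d(X)\le D(X,X^*)+\Delta.\tag{3}$$

**Proof.** Fix $Y$. Lowering $c_i$ increases $c(Y)-c(X)$ only if $i\in X\setminus Y$, and then by up to $w_i$. Thus the maximum of $c(Y)-c(X)$ over $S(r)$ is $D(X,Y)$. Exchanging the maximizations over $Y$ and $Z$ gives the second equality in (1).

Inequality (2) restates $D(X^*,X)\le\Delta$. For (3), note that $T$ is monotone and subadditive, and that $X\setminus Y\subseteq(X\setminus X^*)\cup(X^*\setminus Y)$. Hence $D(X,Y)\le D(X,X^*)+D(X^*,Y)$ for every $Y$. $\square$

For fixed $r$, the values $h(Z)$ with $|Z|\le r$ can be tabulated with $O(n^r)$ calls. By (1), this table determines $d(X)$ for every $X$.

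## 3 Structural Results and an Algorithm for Fixed $r$

Call an item *wide* if $w_i>\Delta/r$, and let $W$ be the set of wide items. An optimal solution may contain arbitrarily many wide items. We first show that $X^*\cap W$ can nevertheless be found by enumeration.

**Lemma 1.** Given $W$, one can use $O(n^{2r})$ calls to construct a list of $O(n^{2r-1})$ sets that contains $X^*\cap W$.

**Proof.** Any $r$ wide items have total width greater than $\Delta$. So (2) gives
$$|(X^*\setminus Y)\cap W|\le r-1\quad\text{for all }Y\in F\text{ with }u(Y)\ge u(X^*).\tag{4}$$

Start with $Y_0=X(N)$. Say that $Y\in F$ is a *successor* of $Y_t$ if
$$|Y\cap W|<|Y_t\cap W|\qquad\text{and}\qquad|(Y\setminus Y_t)\cap W|\le r-1.$$
Equivalently, $Y\subseteq(N\setminus W)\cup((Y_t\cap W)\setminus A)\cup B$ for some $A\subseteq Y_t\cap W$ and $B\subseteq W\setminus Y_t$ with $|A|=|B|+1\le r$. A successor maximizing $u$ can therefore be found with $O(n^{2r-1})$ calls. Let $Y_{t+1}$ be this successor, and stop when there is none. The process takes at most $n$ steps.

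We have $u(Y_0)\ge u(X^*)$. Suppose that $u(Y_t)\ge u(X^*)$ and $|Y_t\cap W|>|X^*\cap W|$. Then $X^*$ is a successor of $Y_t$ by (4), so $Y_{t+1}$ exists and $u(Y_{t+1})\ge u(X^*)$. It follows that some $Y_t$ satisfies both $u(Y_t)\ge u(X^*)$ and $|Y_t\cap W|\le|X^*\cap W|$. For this $t$,
$$|(Y_t\setminus X^*)\cap W|\le|(X^*\setminus Y_t)\cap W|\le r-1.$$
It suffices to list, for every $t$, all subsets of $W$ that differ from $Y_t\cap W$ in at most $2r-2$ items. $\square$

Next we delete the wide items that $X^*$ does not use. We also delete every item $i$ for which $h(\{i\})$ exceeds all such values on $X^*$.

**Lemma 2.** Let $\eta=\max_{i\in X^*}h(\{i\})$, with $\eta=-\infty$ if $X^*=\emptyset$, and let
$$C=\{i\in N:h(\{i\})\le\eta\}\setminus(W\setminus X^*).$$
Then $d(X(C))\le(2-1/r)\Delta$.

**Proof.** Since $X^*\subseteq C$, the solution $X=X(C)$ exists and $u(X)\ge u(X^*)$. Choose $Z\subseteq X$ with $|Z|\le r$ and $h(Z)=\bar h(X)$.

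If $Z$ is nonempty and disjoint from $X^*$, let $Z'$ consist of any one item of $Z$. Then $h(Z')\le\eta\le\bar h(X^*)$. Otherwise let $Z'=Z\cap X^*$, and again $h(Z')\le\bar h(X^*)$.

In both cases $Z\setminus Z'$ has at most $r-1$ items. They lie in $C\setminus X^*$, so none is wide. Since $\varphi$ is monotone,
$$h(Z)\le h(Z')+w(Z\setminus Z')\le\bar h(X^*)+\frac{r-1}{r}\Delta.$$
By (1),
$$d(X)=h(Z)-u(X)\le\bar h(X^*)-u(X^*)+\frac{r-1}{r}\Delta=\Big(2-\frac1r\Big)\Delta.\qquad\square$$

The algorithm does not need to know $\Delta$. The set $W$ is an initial segment of the items sorted by nonincreasing width, so it has at most $n+1$ possible values. The same bound holds for $\eta$. We try every $W$, every set in the corresponding list, and every $\eta$. For each choice we compute $X(C)$ if it exists, and we return the candidate with the least $d$. This proves our first theorem.

**Theorem 1.** For every fixed $r$ and every $F$, a $(2-1/r)$-approximate solution of $r$-RRD can be computed with $O(n^{2r+1})$ calls and polynomial additional time.

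The theorem extends to two-sided deviations, provided that $P$ can be solved with variables fixed to 0 or 1. Suppose that $c_i\in[m_i-w_i^-,m_i+w_i^+]$ and at most $r$ coefficients differ from their nominal values $m_i$. Add a copy $i'$ of each item and replace $X$ by $X\cup\{i':i\notin X\}$. Give $i$ the interval $[m_i-w_i^-,m_i]$ and $i'$ the interval $[-w_i^+,0]$. The largest regret of any solution against any other is unchanged. For fixed $r$, this improves the ratio 2 that [9] gives when $w^-=w^+$.

## 4 Optimality of the Ratio

In the knapsack problem, $F=\{X:a(X)\le b\}$ for positive integer sizes $a_i$ and a capacity $b$. When sizes and capacity are written in unary, dynamic programming solves $P$ in polynomial time. We call this case *unary knapsack*.

**Theorem 2.** Let $r\ge2$ and $\rho<2-1/r$ be fixed. Unless $\mathsf P=\mathsf{NP}$, the $r$-RRD knapsack problem has no polynomial-time $\rho$-approximation, even when all data are written in unary.

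We use Zuckerman's theorem [19]: for every $\delta>0$, it is NP-hard to approximate the maximum independent set of an $m$-vertex graph within $m^{1-\delta}$. The passage from $r$-cliques to independent sets by a Ramsey argument follows Chekuri and Khanna [8].

**Proof.** Let $G$ be a graph on $V=\{1,\dots,m\}$ with $m\geq r$, and let $1\le q\le m$.

*Sizes.* Put
$$R=rm^r+1,\qquad s_v=\sum_{j=1}^r v^jR^{j-1},\qquad B=s(V)+1,\qquad a_v=B+s_v\quad(v\in V).$$
For $Z\subseteq V$, the number $a(Z)$ determines both $|Z|$ and $s(Z)$. If $|Z|=r$, the digits of $s(Z)$ in base $R$ are the first $r$ power sums of the elements of $Z$. By Newton's identities, these determine $Z$.

*The instance.* Let $A=a(V)+1$ and $b=A+a(V)$. There are three kinds of items.

| Item | Size $a_i$ | Upper bound $u_i$ | Width |
|---|---|---|---|
| one for each vertex $v$ | $a_v$ | $3ra_i$ | $1$ |
| a *clique item* for each $r$-clique $Z$ | $A+a(Z)$ | $3ra_i$ | $3r$ |
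| a *toll item* for each $\sigma\in\{0,\dots,B-1\}$ | $A+(m-q)B+\sigma$ | $3ra_i-(r-1)$ | $0$ |

For fixed $r$, the number of items and all the numbers are polynomial in $m$.

Call a solution *full* if its size is $b$. Since $a(V)<b<2A$, a full solution contains exactly one clique or toll item. The vertices it omits have total size equal to the size of that item minus $A$. Hence the full solutions are exactly the following.

- For each $r$-clique $Z$, the solution $Y_Z$ consists of $V\setminus Z$ and the clique item of $Z$. It has $u(Y_Z)=3rb$.
- For each $Q\subseteq V$ with $|Q|=q$, the solution $X_Q$ consists of $Q$ and the toll item with $\sigma=s(V\setminus Q)$. It has $u(X_Q)=3rb-(r-1)$.

Every other solution $X$ has $u(X)\le3rb-3r$.

*Deviations.* Comparing with any $X_Q$ shows that $d(Y_Z)\ge3r-(r-1)=2r+1$. The same comparison gives $d(X)\ge2r+1$ for every $X$ that is not full.

For $X_Q$ we always have $T(X_Q\setminus Y)\le r$. Thus $D(X_Q,Y)\le r$ unless $Y$ is some $Y_Z$, in which case
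$$D(X_Q,Y_Z)=r-1+|Q\cap Z|.$$
Consequently $d(X_Q)\le r$ if $Q$ is independent, and $d(X_Q)=2r-1$ if $Q$ contains an $r$-clique.

If $G$ has an independent set of size $q$, then $\Delta\le r$. A $\rho$-approximation has deviation less than $2r-1$, so it yields $q$ vertices containing no $r$-clique.

*Extracting an independent set.* In a graph with at least $t^{r-1}$ vertices and no $r$-clique, an independent set of size $t$ can be found in polynomial time. This is trivial for $r=2$. For $r>2$, if some vertex has at least $t^{r-2}$ neighbours, we apply induction to its neighbourhood. Otherwise the greedy algorithm discards at most $t^{r-2}$ vertices per step and so selects at least $t$.

Trying all $q$, we obtain an independent set of size at least $\lfloor\alpha^{1/(r-1)}\rfloor$, where $\alpha$ is the independence number of $G$. This is an approximation within $2m^{1-1/(r-1)}$, which implies $\mathsf P=\mathsf{NP}$. $\square$

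## 5 Arbitrary Values of $r$

The exponent in Theorem 1 grows with $r$. We now remove this dependence for problems that tolerate side constraints. The idea is to find a solution $X$ whose widths are distributed like those of $X^*$. Then $T(X\setminus X^*)$ is not much larger than $T(X^*\setminus X)$, which is controlled by (2). This takes the place of central symmetry in the midpoint argument.

Define the *loss* of $X$ by $g(X)=\varphi(N)-u(X)\ge0$. Then
$$D(X,Y)=g(X)-g(Y)+T(X\setminus Y)\qquad\text{and}\qquad g(X^*)\le\Delta.$$

**Definition 2.** Problem $P$ *admits side constraints* if, for every fixed $k$, the following task can be solved in time polynomial in the input size and $K$. We are given $k$ vectors $f^j\in\{0,\dots,K\}^n$ and integers $\beta_j$. Among the solutions with $f^j(X)\le\beta_j$ for all $j$, if there are any, we must find one whose loss is at most $1+1/k$ times the minimum.

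### 5.1 The algorithm

Fix $k\ge3$. For a scale $\Lambda>0$, define
$$\hat w_i=\min\{\lfloor krw_i/\Lambda\rfloor,\ kr\},\qquad f^j_i=\max\{\hat w_i-j,\ 0\}\quad(j=0,\dots,k-1).$$
The next lemma is a discretized form of the classical test for weak majorization. It uses the threshold formula for the sum of the $r$ largest terms, as in [5]. Its point is that $k$ tests suffice however large $r$ is.

**Lemma 3.** Let $A,B\subseteq N$. If $f^j(A)\le f^j(B)$ for all $j$ and $T(B)<\Lambda$, then $T(A)\le T(B)+\Lambda/k$.

**Proof.** Define $\hat T$ like $T$, with $\hat w$ in place of $w$. Then $\hat T(B)\le krT(B)/\Lambda<kr$. Let $j$ be the $r$th largest value of $\hat w$ on $B$, or $0$ if $|B|<r$. We have $j<k$ and
$$\hat T(A)\le rj+f^j(A)\le rj+f^j(B)=\hat T(B)<kr.$$
So no item of $A$ has $\hat w_i=kr$, and $w_i<(\hat w_i+1)\Lambda/(kr)$ for all $i\in A$. Therefore $T(A)\le(\hat T(A)+r)\Lambda/(kr)\le T(B)+\Lambda/k$. $\square$

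For $E\subseteq N$, we build a list $\mathcal L(E)$ of solutions as follows. Let $\Lambda$ range over the values $\frac12,1,2,4,\dots$ not exceeding $1+4\sum_i(|u_i|+w_i)$. For each $\Lambda$ and each $\beta\in\{0,\dots,nkr\}^k$, apply Definition 2 to the constraints $f^j(Y\cap E)\le\beta_j$ and record the result.

This takes polynomial time. For every scale in the range, $\mathcal L(E)$ contains a solution $Y$ with
$$g(Y)\le g(X^*)+\Delta/k,\qquad f^j(Y\cap E)\le f^j(X^*\cap E)\quad\text{for all }j.\tag{5}$$

**Lemma 4.**

a. Some $X\in\mathcal L(N)$ has $d(X)\le(2+6/k)\Delta$.

b. For every $X\in F$, the estimate $e(X)=\max_{Y\in\mathcal L(X)}D(X,Y)$ satisfies
$$(1-2/k)\,D(X,X^*)-3\Delta/k\ \le\ e(X)\ \le\ d(X).$$

**Proof.** For part a, suppose first that $\Delta\ge1$, and choose the scale with $2\Delta<\Lambda\le4\Delta$. Let $X$ satisfy (5) for $E=N$. Cancelling common items gives $f^j(X\setminus X^*)\le f^j(X^*\setminus X)$ for all $j$. By (2), $T(X^*\setminus X)\le(1+1/k)\Delta<\Lambda$. Lemma 3 now gives $T(X\setminus X^*)\le(1+5/k)\Delta$. Hence $D(X,X^*)\le(1+6/k)\Delta$, and (3) applies.

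If $\Delta=0$, the same argument with $\Lambda=\frac12$ gives $D(X,X^*)<1$. By integrality and (3), $d(X)=0$.

For part b, the upper bound follows from (1). Let $t=T(X\setminus X^*)$. Choose the scale with $t<\Lambda\le2t$, or any scale if $t=0$. Let $Y$ satisfy (5) for $E=X$, so that $f^j(X\setminus X^*)\le f^j(X\setminus Y)$ for all $j$.

We have $T(X\setminus Y)\ge t-2t/k$. This is immediate if $t=0$ or $T(X\setminus Y)\ge\Lambda$, and it follows from Lemma 3 otherwise. Thus
$$e(X)\ge D(X,Y)\ge D(X,X^*)-\Delta/k-2t/k.$$
Finally, $t=D(X,X^*)-g(X)+g(X^*)\le D(X,X^*)+\Delta$. $\square$

If $d$ can be computed, we return its minimizer over $\mathcal L(N)$. Otherwise we return the minimizer $\hat X$ of $e$ over $\mathcal L(N)$. The two parts of Lemma 4 give $(1-2/k)D(\hat X,X^*)\le(2+9/k)\Delta$. By (3),
$$d(\hat X)\le\frac{3k+7}{k-2}\,\Delta.$$
Taking $k$ large proves the following.

**Theorem 3.** Let $\varepsilon>0$ be fixed and let $r$ be part of the input. If $P$ admits side constraints, then $r$-RRD has a polynomial-time $(3+\varepsilon)$-approximation. If, in addition, $d(X)$ can be computed in polynomial time, then it has a polynomial-time $(2+\varepsilon)$-approximation.

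### 5.2 Applications

**Corollary 1.** For fixed $\varepsilon>0$, with $r$ part of the input, the following ratios for $r$-RRD are attainable in polynomial time.

a. The ratio $2+\varepsilon$ for unary knapsack and for shortest path in acyclic digraphs.

b. The ratio $3+\varepsilon$ for shortest path in digraphs with nonnegative lengths and, by a randomized algorithm, for perfect matching.

c. The ratio $2+\varepsilon$, by a randomized algorithm, for both problems of part b when the interval endpoints are polynomially bounded.

For unary knapsack, no constant ratio below 2 is possible unless $\mathsf P=\mathsf{NP}$.

We use the following known result. For polynomially bounded integer edge weights, a perfect matching of any prescribed total weight can be found, if one exists, in randomized polynomial time [7, 15]. Repetition makes the failure probability exponentially small. A fixed number of such weight functions can be prescribed at once by writing them as the digits of a single weight, as in [17].

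**Proof.** *Side constraints.* For unary knapsack and acyclic shortest path, add the $k$ consumptions to the state of the usual dynamic program. For a general digraph, find a shortest walk in the graph of pairs (vertex, consumption vector). Removing cycles increases neither its length nor its consumptions.

For perfect matching, an optimal dual solution from Edmonds' algorithm [10] gives
$$g(X)=\sum_{t=1}^m\pi_t\sigma_t(X),\qquad\pi_t>0,$$
with $m$ polynomially bounded. Each $\sigma_t(X)$ is either the indicator of an edge, or the number of edges of $X$ leaving an odd vertex set minus one. In both cases it is an integer in $[0,n]$.

Let $X^\circ$ have least loss under the side constraints. Guess the largest $\pi_t$ with $\sigma_t(X^\circ)>0$ and call it $\pi$, taking $\pi=0$ if there is none. Then $\pi\le g(X^\circ)$. Add the constraint $\sum_{t:\pi_t>\pi}\sigma_t(X)=0$, and round the remaining $\pi_t$ up to multiples of $\pi/(kmn)$. The rounding adds at most $g(X^\circ)/k$ to any loss. After scaling, the objective and the $k+1$ constraints have polynomially bounded integer coefficients, so we can try all their values.

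*Evaluation.* Sort $X$ by nonincreasing width, and let $X_j$ consist of its first $j$ items. Then $T(X\setminus Y)$ is the maximum of $w(X_j\setminus Y)$ over those $j$ with $|X_j\setminus Y|\le r$. Therefore
$$d(X)+u(X)=\max_{0\le j\le|X|}\ \max\{u(Y)+w(X_j\setminus Y):Y\in F,\ |Y\cap X_j|\ge j-r\}.$$
Each inner problem has a linear objective and one counting constraint. Dynamic programming solves it in the cases of part a. The exact matching algorithm solves it for perfect matching with polynomially bounded data.

For $s$–$t$ paths in a general digraph, allow $Y$ to be a path together with vertex-disjoint cycles. This does not change $\max_YD(X,Y)$, because removing the cycles does not decrease $D(X,Y)$. These arc sets correspond to the perfect matchings of a bipartite graph. It has an out-copy of every vertex except $t$, an in-copy of every vertex except $s$, the edges given by the arcs, and an edge of length and width zero between the two copies of every other vertex. So the matching case applies.

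The last assertion follows from Theorem 2 with $r$ large. $\square$

## 6 Solvability Status over Matroids

In Sections 6.1 and 6.2, $F$ is the family of bases of a matroid given by an independence oracle. A call is then one run of the greedy algorithm. We use symmetric exchange [6]: if $B,B'$ are bases and $i\in B'\setminus B$, there is $j\in B\setminus B'$ such that $B+i-j$ and $B'-i+j$ are both bases.

### 6.1 Reduction to the unrestricted problem

For $\theta\ge0$, let $h_\theta(Z)=h(Z)-\theta|Z|$. The next lemma says that $h_\theta$ is M$^\natural$-concave. This property, and the exchange arguments we draw from it, are standard in discrete convex analysis [16]. We give the proofs for completeness.

**Lemma 5.** Let $h(Z)$ and $h(Z')$ be finite, and let $i\in Z\setminus Z'$. There is $J\subseteq Z'\setminus Z$ with $|J|\le1$ such that
$$h_\theta(Z)+h_\theta(Z')\le h_\theta\big((Z-i)\cup J\big)+h_\theta\big((Z'+i)\setminus J\big).$$

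**Proof.** Let $B=X(N\setminus Z)$ and $B'=X(N\setminus Z')$. The terms involving $w$ and $\theta$ agree on the two sides. It therefore suffices to find bases avoiding the two new sets whose total profit is $u(B)+u(B')$.

If $i\notin B'$, take $J=\emptyset$ and keep $B$ and $B'$. Otherwise, take $j$ from symmetric exchange, so that $j\notin Z$. Put $J=\{j\}\cap Z'$ and use $B+i-j$ and $B'-i+j$. $\square$

Let
$$\Theta=\{0\}\cup\{u_j-l_i:i,j\in N,\ u_j\ge l_i\}.$$
For the uniform matroid, these are the candidate values for the multiplier of the budget in Theorem 2 of [18].

**Lemma 6.** For every $C\subseteq N$,
$$\bar h(C)=\min_{\theta\ge0}\Big(r\theta+\max_{Z\subseteq C}h_\theta(Z)\Big),$$
and the minimum is attained in $\Theta$.

**Proof.** Let $\psi(\theta)$ be the expression being minimized. If $|Z|\le r$, then $h(Z)\le r\theta+h_\theta(Z)$, so $\bar h(C)\le\psi(\theta)$. The function $\psi$ is convex and piecewise linear, with slopes of the form $r-|Z|$, and $\psi(\theta)\ge r\theta+h(\emptyset)$. It therefore has a minimizer $\theta$ that is zero or a breakpoint.

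Call $Z\subseteq C$ *best* if it maximizes $h_\theta$ for this $\theta$. Take two distinct best sets, named so that $Z\not\subseteq Z'$. Lemma 5 produces a best set $(Z-i)\cup J$ that is closer to $Z'$. Hence any two best sets are joined by a sequence of best sets in which each step adds, removes or swaps one item. In particular, the sizes of the best sets form an interval of integers.

The right derivative of $\psi$ at $\theta$ is nonnegative, so some best set has at most $r$ items. If $\theta=0$, this gives $\psi(0)\le\bar h(C)$. If $\theta>0$, the left derivative is nonpositive, so some best set has at least $r$ items. Then some best set $Z$ has exactly $r$ items, and $\psi(\theta)=h(Z)\le\bar h(C)$.

It remains to show that a breakpoint $\theta>0$ lies in $\Theta$. At a breakpoint the best sets do not all have the same size, so there are best sets $Z$ and $Z-i$ with $i\in Z$. With $B=X(N\setminus Z)$ and $B'=X((N\setminus Z)+i)$, we get
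$$\theta=w_i+u(B)-u(B').$$
If $i\notin B'$, then $u(B)=u(B')$ and $\theta=u_i-l_i$. Otherwise take $j$ from symmetric exchange. Optimality gives $u(B'-i+j)\le u(B)$ and $u(B+i-j)\le u(B')$. Hence $u(B)-u(B')=u_j-u_i$, and $\theta=u_j-l_i$. $\square$

Let $d_\theta(X)$ be the unrestricted robust deviation of $X$ for the shortened intervals $[\min\{l_i+\theta,u_i\},\,u_i]$. We obtain a counterpart for regret of the Bertsimas–Sim decomposition.

**Theorem 4.** Over any matroid, for every $r$ and every base $X$,
$$d(X)=\min_{\theta\in\Theta}\big(r\theta+d_\theta(X)\big).$$
Consequently, at most $n^2+1$ runs of a $\rho$-approximation for RD on the same matroid give a $\rho$-approximation for $r$-RRD. In particular, $r$-RRD over matroids has a polynomial-time 2-approximation when $r$ is part of the input.

**Proof.** We have
$$\max_{Z\subseteq X}h_\theta(Z)-u(X)=\max_{Y\in F}\Big(u(Y)-u(X)+\sum_{i\in X\setminus Y}\max\{w_i-\theta,0\}\Big)=d_\theta(X).$$
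The identity follows from (1) and Lemma 6.

For each $\theta\in\Theta$, compute a $\rho$-approximate minimizer $X_\theta$ of $d_\theta$. Return the one with least $r\theta+d_\theta(X_\theta)$, a value obtained by one greedy run. If $\theta$ attains the minimum for $X^*$, the deviation of the output is at most $r\theta+\rho\,d_\theta(X^*)\le\rho\Delta$. The midpoint algorithm [12] gives $\rho=2$. $\square$

With $\rho=1$, the theorem recovers the polynomial solvability result of [18] from that of [3].

### 6.2 Exact solution for fixed $r$

Call $Z$ *admissible* if $|Z|\le r$ and $h(Z)=\bar h(Z)$. Its *closure* is
$$C(Z)=\{i\in N:\bar h(Z+i)=h(Z)\}.$$
Thus $C(Z)$ collects the items that, added one at a time, do not help the adversary. Over a matroid they do not help when added together either.

**Lemma 7.** If $Z$ is admissible, then $\bar h(C(Z))=h(Z)$.

**Proof.** Write $C=C(Z)$. We have $Z\subseteq C$ and may assume $C\ne Z$. For each $i\in C\setminus Z$, Lemma 6 applied to $Z+i$ gives $\theta_i\ge0$ with
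$$h(Z)=r\theta_i+\max_{Z'\subseteq Z+i}h_{\theta_i}(Z')\ \ge\ r\theta_i+h_{\theta_i}(Z)\ \ge\ h(Z).$$
So $Z$ maximizes $h_{\theta_i}$ over the subsets of $Z+i$, and $\theta_i(r-|Z|)=0$.

Let $\theta$ be the largest $\theta_i$. Then $\theta(r-|Z|)=0$, and $Z$ maximizes $h_\theta$ over its own subsets. Moreover,
$$h_\theta\big((Z+i)\setminus J\big)\le h_\theta(Z)\qquad(i\in C\setminus Z,\ J\subseteq Z,\ |J|\le1).\tag{6}$$
Indeed, (6) holds for $\theta_i$. It persists for $\theta\ge\theta_i$ because the set on the left has at least $|Z|$ items.

Choose a maximizer $Z'$ of $h_\theta$ over the subsets of $C$ with $|Z'\setminus Z|$ as small as possible. If there were an $i\in Z'\setminus Z$, then Lemma 5 and (6) would give a maximizer $(Z'-i)\cup J$ with $J\subseteq Z$, a contradiction. Hence $Z'\subseteq Z$, and $Z$ is itself a maximizer. By Lemma 6,
$$\bar h(C)\le r\theta+h_\theta(Z)=h(Z).$$
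The reverse inequality holds because $Z\subseteq C$. $\square$

**Theorem 5.** Over any matroid,
$$\Delta=\min\{h(Z)-\varphi(C(Z)):Z\text{ admissible}\},$$
and $X(C(Z))$ is optimal for every minimizing $Z$. For fixed $r$, problem $r$-RRD is therefore solvable with $O(n^r)$ runs of the greedy algorithm and polynomial additional time.

**Proof.** Let $Z$ be admissible. If $C(Z)$ contains a base, then (1) and Lemma 7 give
$$\Delta\le d(X(C(Z)))\le h(Z)-\varphi(C(Z)).$$
If it does not, the last expression is $+\infty$.

Conversely, let $Z^*\subseteq X^*$ attain $\bar h(X^*)$. Then $Z^*$ is admissible and $X^*\subseteq C(Z^*)$. Hence
$$h(Z^*)-\varphi(C(Z^*))\le\bar h(X^*)-u(X^*)=\Delta.$$

All admissible sets and their closures can be read from the table of Section 2. Each admissible set then needs one further call. $\square$

### 6.3 Two matroids

Unless $\mathsf P=\mathsf{NP}$, Theorem 5 does not extend to the common bases of two partition matroids.

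**Proposition 2.** For every fixed $r\ge2$, the $r$-RRD assignment problem is strongly NP-hard.

**Proof.** We view an assignment as a cover of the nodes of a digraph by disjoint cycles, with loops allowed. Take a 3-SAT formula with $q$ clauses of three literals each. Create a hub, one node for each literal occurrence, and two nodes for each clause. With $\Omega=8rq+2$, the arcs are as follows.

| Arcs | $u$ | $w$ |
|---|---|---|
| loop at the hub | $0$ | $0$ |
| loop at each occurrence | $0$ | $1$ |
| loop at each clause node | $0$ | $\Omega$ |
| both directions between a clause node and each occurrence in its clause | $-r$ | $0$ |
| hub to each positive occurrence, and each negative occurrence to hub | $0$ | $\Omega$ |
| each positive to each negative occurrence of the same variable | $0$ | $\Omega$ |

A solution $X$ with no arc of width $\Omega$ has $u(X)=-4rq$. It uses the loop of exactly one occurrence in each clause, and we call these occurrences *chosen*. Every choice of one occurrence per clause arises in this way. By comparison with such a solution, any solution containing an arc of width $\Omega$ has deviation at least $\Omega-4rq=4rq+2$.

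Now let $X$ have no arc of width $\Omega$, so that $T(X\setminus Y)\le r$ for all $Y$. If $Y$ uses an arc of profit $-r$, or consists only of loops, then $D(X,Y)\le4rq$. Any other $Y$ consists of loops and one triangle through the hub and two complementary occurrences. In that case $D(X,Y)$ equals $4rq$ plus the number of chosen occurrences on the triangle.

Thus $d(X)\le4rq+1$ exactly when no two chosen occurrences are complementary. Hence $\Delta\le4rq+1$ if and only if the formula is satisfiable. $\square$

## 7 Conclusions

For fixed $r$, passing from a polynomially solvable 0–1 problem to its $r$-restricted robust deviation version costs a factor of at most $2-1/r$. Unless $\mathsf P=\mathsf{NP}$, the whole factor is lost for unary knapsack. Nothing is lost over a matroid. When $r$ is part of the input, constant ratios remain attainable for matroids and for problems that admit side constraints.

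Three questions remain open.

- Theorem 2 concerns knapsack, so shortest path and assignment may admit ratios below $2-1/r$.
- For shortest path in general digraphs and for perfect matching, with binary data and arbitrary $r$, we reach only $3+\varepsilon$. The list $\mathcal L(N)$ contains a $(2+\varepsilon)$-approximate solution, but we do not know how to identify it.
- We do not know whether the spanning tree problem can be solved in time $f(r)\,n^{O(1)}$.
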